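# Minimax Bayesian Optimization for Building Consensus with a Budget of Private Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of social Bayesian optimization up to logarithmic factors. In this problem, introduced by Adachi et al. (2025), a facilitator searches for a group's best option using cheap public votes, which an unknown influence graph distorts, and costly private votes. With about $T^q$ private votes in $T$ rounds, the existing regret bound is no better than $T^{1-q/4}$. We show that, for a fixed number of agents, the optimal regret with $Q$ private votes is

$$\tilde\Theta\Big(T\sqrt{\gamma_N/N}+T/\sqrt Q+(\theta T)^{2/3}\Big),\qquad N=\max\{Q,\lfloor s^2T\rfloor\}.$$

Here $\gamma_N$ is the information gain, $s\in[0,1/4]$ bounds the distance of the graph from singularity, and $\theta$ is the distance of the aggregation rule from the utilitarian one. The result holds for every non-degenerate Hölder continuous kernel, and the graph need not be identifiable. For well-conditioned graphs and the utilitarian rule, about $T/\gamma_T$ private votes are necessary and sufficient to do as well as voting privately in every round. For Matérn kernels, we also characterize the best possible guarantees when $s$ is unknown.

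## 1 Introduction

A group that deliberates in public may never learn what its members want. Suppose a building manager tunes a shared heating schedule by asking residents to compare each week with the previous one. A poll at the residents' meeting is free, but people echo their neighbours. Door-to-door interviews are reliable, but only a few are affordable. Every week spent on a poor schedule has a cost.

Adachi et al. (2025) formalized such tasks as *Social Bayesian Optimization* (SBO). Their main result, Theorem 3.5, bounds the regret by $T^{1-q/4}$ plus a term of order at least $T^{3/4}$. It bounds the number of private votes by $T^q$ times a kernel-dependent factor, and it has no accompanying lower bound. Finding the true trade-off raises three challenges.

**Challenge 1: The Value of a Public Vote.** If all agents repeat one blended opinion, public votes reveal only that blend. If influence is mild, they are almost as informative as private votes. A sharp bound must give the exchange rate across this range.

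**Challenge 2: Calibration on a Shrinking Set.** The natural plan is to estimate the influence matrix and invert it. However, a low-regret algorithm soon compares only near-optimal options. Their utility differences may be tiny or collinear, so the matrix may be poorly determined even when it is identifiable in principle.

**Challenge 3: Utility Levels.** A rule that favours the worst-off agent must know who is worst off. Comparisons reveal only differences of utility, and anchoring those differences requires playing bad options.

**Our contributions** are as follows.

1. **Algorithm.** *Calibrated Social Elimination* (CSE) obeys a hard budget of private votes and never estimates the graph.
2. **Regret bound.** For every graph, CSE improves $T^{1-q/4}$ to $T^{1-q/2}$ for linear and RBF kernels. It covers Matérn kernels of every smoothness. For well-conditioned graphs, the term that pays for the limited budget contains no information gain (Theorem 3.2).
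3. **Matching lower bound.** Each of the three terms in the rate is necessary (Theorem 3.3).
4. **Price of adaptation.** For Matérn kernels, no policy is optimal for all $s$. Up to logarithms, every policy is matched or beaten by one tuning of CSE, for all $s$ at once (Theorem 3.4).

## 2 Budgeted Social Bayesian Optimization

There are $n\ge2$ agents, a compact set of options $\mathcal X\subset\mathbb R^d$, and a status quo $x_0\in\mathcal X$. The true utilities are $u:\mathcal X\to\mathbb R^n$ and the publicly expressed utilities are $v=Au$. For an aggregation function $W$, the social utility is $S(x)=W(u(x))$ and the regret is

$$R_T=\sum_{t=1}^T\Big(\max_{x\in\mathcal X}S(x)-S(x_t)\Big),\qquad T\ge2 .$$

**Assumption 2.1 (Dual votes).** In round $t$ the facilitator chooses $x_t$. Agent $i$ publicly prefers $x_t$ to $x_{t-1}$ with probability $\sigma(v_i(x_t)-v_i(x_{t-1}))$, where $\sigma(z)=1/(1+e^{-z})$. In an adaptively chosen set $\mathcal Q$ of at most $Q\in\{1,\dots,T\}$ rounds, the agents also vote privately on the same pair, with $u$ in place of $v$. The votes of a round are independent given the past and $x_t$.

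**Assumption 2.2 (Bounded norm).** Each $u_i$ has norm at most $B$ in the reproducing kernel Hilbert space $\mathcal H$ of a kernel $k$ on $\mathcal X$. We have $k(x,x)\le1$, and the feature map $\phi(x)=k(x,\cdot)$ is Hölder continuous.

**Assumption 2.3 (Reference levels).** The facilitator knows $u(x_0)$.

Assumption 2.1 is the SBO protocol with a hard budget. Hölder continuity and Assumption 2.3 are additions. The former holds for linear, RBF and Matérn kernels and is used only to discretize $\mathcal X$. The latter holds when utilities are measured as gains over the status quo. The utilitarian rule does not need it, and Section 3.1 shows why the other rules do. Agent-specific kernels $k_i$ are covered by $k=\frac1n\sum_ik_i$ with norm bound $\sqrt nB$.

For convenience we add one to the usual maximum information gain:

$$\gamma_N=1+\max_{z_1,\dots,z_N\in\mathcal X}\tfrac12\log\det\big(I+[k(z_i,z_j)]_{i,j\le N}\big).$$

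### 2.1 Aggregation Functions

We use the generalized Gini rule $W(y)=\sum_iw_iy_{(i)}$, where $y_{(1)}\le\dots\le y_{(n)}$. The weights $w_i\propto\rho^{i-1}$ sum to one, and $0<\rho\le1$. Put

$$\theta=\tfrac12\sum_i|w_i-1/n|,\qquad \eta=\tfrac12(w_1-w_n).$$

Then $\eta\le\theta\le\min\{1,n\eta\}$. For fixed $n$, both are of order $1-\rho$. Let $\mathbf 1$ be the all-ones vector and $e_1$ the first coordinate vector.

**Proposition 2.4 (Gini rule).**

- (a) $W$ is positively homogeneous and 1-Lipschitz for $\|\cdot\|_\infty$, and $W(y+b\mathbf 1)=W(y)+b$.
- (b) If $\bar e$ is the mean coordinate of $e\in\mathbb R^n$, then $|W(y+e)-W(y)-\bar e|\le2\theta\|e\|_\infty$.
- (c) $W(be_1)$ equals $w_nb$ for $b\ge0$ and $w_1b$ for $b\le0$. Hence $\xi=e_1-\frac{w_1+w_n}2\mathbf 1$ satisfies $W(b\xi)=-\eta|b|$.

*Proof.* By the rearrangement inequality, $W(y)$ is the minimum of $\langle w',y\rangle$ over the permutations $w'$ of $w$. This gives (a) and (c). It also places $W(y+e)-W(y)$ between the smallest and largest values of $\langle w',e\rangle$. Each of these is within $2\theta\|e\|_\infty$ of $\bar e$. ∎

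### 2.2 Measuring Social Influence

As in SBO, the unknown matrix $A$ has positive entries and unit row sums. In particular, $\|v_i\|_{\mathcal H}\le B$.

**Definition 2.5 (Transparency).** The transparency of $A$ is $s(A)=\min_{\|y\|_\infty=1}\|Ay\|_\infty\in[0,1]$. Let $\mathcal I_s$ be the class of instances $(u,A)$ with $s(A)\ge s$. For a policy $\pi$, write $\mathfrak R_\pi(s)=\sup_{\mathcal I_s}\mathbb E R_T$.

The class $\mathcal I_0$ contains every graph, including singular ones. A useful example is

$$A(\lambda,p)=\lambda I+(1-\lambda)\mathbf 1\Big(p,\tfrac{1-p}{n-1},\dots,\tfrac{1-p}{n-1}\Big),\qquad 0\le\lambda\le\tfrac12,\quad 0<p<1,$$

in which each agent mixes their own opinion with a common one. If $A(\lambda,p)=\lambda I+(1-\lambda)\Pi$, then $\Pi^2=\Pi$, so for $\lambda>0$ the inverse is $(I-(1-\lambda)\Pi)/\lambda$. With $y_p=p\mathbf 1-e_1$, we obtain

$$s(A(\lambda,p))\ge\lambda/2,\qquad A(\lambda,p)\,y_p=\lambda y_p.\tag{1}$$

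The eigenvalue $\lambda$ can be arbitrarily small. Thus the bound $\|A^{-1}\|\le n$ in Lemma B.4 of Adachi et al. fails in general, and a conditioning parameter is needed. Our proofs use no result from that paper.

## 3 Spending Private Votes Optimally

### 3.1 Impossibility Theorem

We first show that Assumption 2.3 cannot simply be dropped.

**Theorem 3.1 (Impossibility without reference levels).** Suppose $\mathcal H$ contains the constants and a non-constant function, as it does for Matérn kernels on $[0,1]^d$. If $u(x_0)$ is not revealed, then every policy has $\mathbb ER_T\ge c\,\theta T$ on some instance, where $c>0$ depends only on $n,B,k,\mathcal X$. This holds even when $Q=T$ and $A$ is known.

*Proof.* Choose $h\in\mathcal H$ with minimum $-1$ and maximum $1$. Let $u^\pm=b(h\mp1)\xi$, with $b>0$ small enough to meet the norm bound. The two instances differ by a constant vector, so their votes have the same law. Their social utilities $-b\eta|h\mp1|$ both have maximum zero. The two regrets of any option therefore sum to $2b\eta$. ∎

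### 3.2 Dual Voting without Graph Estimation

CSE has three components, whose properties are proved in Appendix B.1.

**Blocks.** Let $\kappa=1+e^{2B}$ and $m=\lceil\kappa\log(\kappa T)\rceil$. A *block* on $(x,x')$ alternates between the two options for $m+1$ rounds. Its last $m$ rounds give, for each agent, indicators $b_1,\dots,b_m$ that $x$ was preferred. The block returns, for each agent,

$$Y=\sum_{j=1}^m\frac1j\Big(\prod_{i\le j}b_i-\prod_{i\le j}(1-b_i)\Big).\tag{2}$$

A *private block* uses $m$ private votes and is almost unbiased for its *target* $u(x)-u(x')$. A *public block* uses no private votes and has target $v(x)-v(x')$.

**Smoothing.** Let $D(\epsilon)=\min\{N\ge1:\gamma_N\le\epsilon^2N\}$. Given a finite set $\mathcal Z$ and an anchor $\bar x\in\mathcal Z$, Lemma B.2 supplies points $z_1,\dots,z_{D(\epsilon)}\in\mathcal Z$ and weights $a(x)$ such that, for all $x\in\mathcal Z$ and $h\in\mathcal H$,

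$$\|a(x)\|_2\le3\epsilon,\qquad\Big|h(x)-h(\bar x)-\sum_ja_j(x)\big(h(z_j)-h(\bar x)\big)\Big|\le6\epsilon\|h\|_{\mathcal H}.\tag{3}$$

**Calibration.** Given any map $g:\mathcal Z\to\mathbb R^n$ and an integer $J\ge2n$, Lemma B.3 supplies points $z'_1,\dots,z'_J\in\mathcal Z$ and weights $c(x)$ such that, for all $x\in\mathcal Z$,

$$g(x)=\sum_jc_j(x)g(z'_j),\qquad\|c(x)\|_2\le\sqrt{2n/J}.\tag{4}$$

We apply (4) to the estimated public utility differences. A linear relation among vectors survives multiplication by $A^{-1}$, so the same weights approximately interpolate the true differences. It therefore suffices to vote privately at the $J$ calibration points. The number $J$ depends on the desired accuracy and not on the kernel, and $g$ may have any rank.

### 3.3 Proposed Algorithm

CSE has one tuning parameter $R\ge1$, which is roughly the regret it may spend in each phase. Let $\mathcal Z_1\subset\mathcal X$ be a smallest set whose features form a $1/T$-net of $\phi(\mathcal X)$. Hölder continuity gives $\log|\mathcal Z_1|=O(\log T)$. Put

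$$L=\lceil\log_2T\rceil,\qquad Q'=\frac Q{2mL},\qquad\Lambda=B+1+(1+\log m)\sqrt{2\log(6nL|\mathcal Z_1|/\delta)}.$$

**Algorithm 1: Calibrated Social Elimination (CSE).** Repeat the following for $\ell=1,2,\dots$, halting as soon as $T$ rounds have been played.

1. Set $\epsilon=\epsilon_\ell=2^{-\ell}/\sqrt n$, $D=D(\epsilon)$ and $J=\epsilon^{-2}$. If $J>Q'$, $\theta^2J>R$ or $\epsilon D>R$, play one point of $\mathcal Z_\ell$ in all remaining rounds.
2. Choose any $\bar x\in\mathcal Z_\ell$ and compute the design (3) on $\mathcal Z_\ell$.
3. *Direct branch.* If $D\le Q'$, run a private block $Y_j$ on each $(z_j,\bar x)$. Set $\hat f(x)=\sum_ja_j(x)Y_j$.
4. *Transfer branch.* If $D>Q'$:
   - run $r=\lceil R/(\epsilon D)\rceil$ public blocks on each $(z_j,\bar x)$, with mean $\bar Y_j$;
   - compute the design (4) for $\hat g(x)=\sum_ja_j(x)\bar Y_j$;
   - run a private block $Y'_j$ on each $(z'_j,\bar x)$, and set $\hat f(x)=\sum_jc_j(x)Y'_j$.
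5. *Levels.* If $\theta>0$, run $\lceil\theta^2J\rceil$ private blocks on $(\bar x,x_0)$, and let $\hat u$ be their mean plus $u(x_0)$. If $\theta=0$, set $\hat u=0$.
6. Set $\hat S(x)=W(\hat u+\hat f(x))$ and
$$\mathcal Z_{\ell+1}=\big\{x\in\mathcal Z_\ell:\hat S(x)\ge\max\nolimits_{\mathcal Z_\ell}\hat S-52\Lambda2^{-\ell}\big\}.$$

**Nested active sets.** The algorithm does not know $s(A)$, so its late phases may be inaccurate. Such phases can only choose among the options that survived the accurate ones, which limits the damage.

### 3.4 Theoretical Analyses

Call an integer $N\ge1$ *admissible* for an instance if at least one of the following holds:

- (i) $N\le Q$ and $\sqrt{N\gamma_N}\le R$;
- (ii) $\sqrt{N\gamma_N}\le s(A)^2R$.

**Theorem 3.2 (Regret bound).** Under Assumptions 2.1–2.3, CSE uses at most $Q$ private votes. For $\delta\in(0,1)$, with probability at least $1-\delta$, every admissible $N$ satisfies

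$$R_T\le C\sqrt n\,\log^3(nT/\delta)\Big(R+T\sqrt{\frac{\gamma_N}N}+\frac T{\sqrt Q}+\frac{\theta T}{\sqrt R}\Big),$$

where $C$ depends only on $B$, $k$ and $\mathcal X$.

Appendix B gives the proof. For the lower bound, let $\mathcal H_0=\{h\in\mathcal H:h(x_0)=0\}$, and call the kernel *non-degenerate* if $\dim\mathcal H_0\ge2$. In the next two theorems, the positive constants $c,C$ may depend on $n,B,k,\mathcal X,x_0$ and a positive lower bound on $\rho$. They do not depend on $T,Q,s$ or otherwise on $\rho$.

**Theorem 3.3 (Minimax regret).** Let the kernel be non-degenerate and let $0\le s\le1/4$. Put $N=\max\{Q,\lfloor s^2T\rfloor\}$ and

$$\Psi=T\sqrt{\gamma_N/N}+T/\sqrt Q+(\theta T)^{2/3}.$$

Taking the infimum over policies with budget $Q$,

$$\frac{c\,\Psi}{\sqrt{\log T}}\le\inf_\pi\mathfrak R_\pi(s)\le C\,\Psi\log^3T.$$

CSE attains the upper bound with $R=\Psi$ and $\delta=1/T$. The upper bound also holds for $s>1/4$ and for degenerate kernels.

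Appendix C gives the proof. Table 1 compares the results.

**Table 1.** Regret and private votes, omitting logarithms and factors depending on $n$ and $B$. Here $\mathcal N$ is the $1/T$-covering number of the utility class.

| Method | Graph | Regret | Private votes |
|---|---|---|---|
| SBO, as stated | identifiable | $T^{1-q/4}+T^{3/4}\gamma_T^{1/2}(\log\mathcal N)^{1/4}$ | $T^q\gamma_T^2\log\mathcal N$ |
| CSE (optimal) | arbitrary | $T\sqrt{\gamma_Q/Q}+(\theta T)^{2/3}$ | $Q$ |
| CSE (optimal) | $s(A)\ge s$ | $T\sqrt{\gamma_N/N}+T/\sqrt Q+(\theta T)^{2/3}$ | $Q$ |

**Interpretation.** The three terms answer the three challenges. The first is the cost of learning the shape of the utilities, and in it a public vote is worth $s^2$ private votes. The second is the cost of calibration, which no number of public votes can reduce. The third is the cost of learning levels, and it remains even when $Q=T$.

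For constant $s>0$ and $\rho=1$, the best regret with an unlimited budget is $\tilde\Theta(\sqrt{T\gamma_T})$. Up to logarithms, it is attainable if and only if $Q\gtrsim T/\gamma_T$.

Tuning CSE for an optimistic $s$ does not harm its worst case. With $R=\Psi$, the integer $Q$ is admissible for every graph, and subadditivity of $\gamma$ gives $\gamma_N/N\le2\gamma_Q/Q$. The same run is therefore also optimal on $\mathcal I_0$, up to logarithms.

Assuming identifiability does not weaken the lower bounds when $\dim\mathcal H_0\ge n$. Our hard utilities lie in $\mathcal H_0^n$, where linearly independent tuples are dense, and $\mathbb ER_T$ is continuous in $u$ on this space for fixed $T$.

**Kernel-specific bounds.** On $[0,1]^d$, the information gain is polylogarithmic for linear and RBF kernels. For the Matérn-$\nu$ kernel it has order $N^{1-2\alpha}$, where $\alpha=\nu/(2\nu+d)$ (Ma and Scarlett, 2026, Table 1). This yields Table 2.

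**Table 2.** Regret up to logarithms for $Q=T^q$ and $\rho=1$. For fixed $\rho<1$, add $T^{2/3}$ to the last two rows.

| | Linear ($d\ge2$), RBF | Matérn-$\nu$ |
|---|---|---|
| SBO bound | $T^{1-q/4}$ | no better than $T^{1-q/4}$; needs $\nu=\Omega(d^2)$ |
| Minimax, $s=0$ | $T^{1-q/2}$ | $T^{1-\alpha q}$ |
| Minimax, constant $s>0$ | $T^{1-q/2}$ | $T^{1-\min\{q/2,\,\alpha\}}$ |

For example, take $\nu=5/2$, $d=5$ and $Q=\sqrt T$, which lies outside the range of the SBO bounds. The optimal regret is $T^{7/8}$ for arbitrary graphs and $T^{3/4}$ for well-conditioned ones. The latter rate would not improve with $T$ private votes.

**Adaptation bound.** One run of CSE is optimal both at its chosen transparency and at zero. The next result describes what is possible in between.

**Theorem 3.4 (Unknown transparency).** Let $k$ be the Matérn-$\nu$ kernel on $[0,1]^d$, with $\nu>0$, and put $\beta=\nu/(\nu+d)$. For any policy $\pi$ with budget $Q$, define $R_0=\mathfrak R_\pi(1/4)$ and

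$$\Phi(s)=R_0+T\min\{Q^{-\alpha},(s^2R_0)^{-\beta}\}.$$

- (a) For every $s\in[0,1/4]$, we have $\mathfrak R_\pi(s)\ge c\,\Phi(s)$.
- (b) With $\delta=1/T$ and $R$ a suitable constant multiple of $R_0$, we have $\mathfrak R_{\rm CSE}(s)\le C\,\Phi(s)\log^3T$ for all $s\in[0,1/4]$.

Appendix D gives the proof. Consider $\rho=1$, $Q\asymp T^{2\alpha}$ and a policy that is near-optimal at $s=1/4$, so that $R_0\approx T^{1-\alpha}$. As $s$ decreases, its regret grows at least like $T^{1-\alpha}s^{-2\beta}$ until it reaches $TQ^{-\alpha}$. A policy that knows $s$ pays only $T^{1-\alpha}s^{-2\alpha}$. Since $\beta>\alpha$, the price of not knowing $s$ is polynomial.

## 4 Related Works

**Social and preferential BO.** The model and the dual voting mechanism are due to Adachi et al. (2025), who build on Xu et al. (2024). They also argue that learning the graph should be easier than learning the utilities. For a single agent, Pásztor et al. (2024) obtain regret $\tilde O(\gamma_T\sqrt T)$ and Kayal et al. (2025) obtain $\tilde O(\sqrt{T\gamma_T})$. Running the latter algorithm for $Q$ rounds and then committing gives $\tilde O(T\sqrt{\gamma_Q/Q})$. This is the private-only benchmark, which CSE beats polynomially for Matérn kernels and well-conditioned graphs. Neither work has a distorted channel, and we know of no earlier lower bound for dual voting.

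**Kernel bandits.** Our elimination scheme follows Camilleri et al. (2021) and Li and Scarlett (2022). Lemma B.2 uses the bias–variance identity of Vakili et al. (2021). Ma and Scarlett (2026) prove an $\Omega(\sqrt{T\gamma_T/\log T})$ lower bound for general kernels with direct Gaussian feedback. Step 2 of Appendix C.2 uses hard functions of the same form and the same comparison between information gain and effective dimension, adapted to two channels with different budgets. Theorem 3.4 is analogous to the results of Locatelli and Carpentier (2018) and Hadiji (2019) on unknown smoothness.

**Multi-fidelity methods.** Kandasamy et al. (2016) assume that cheap evaluations are uniformly close to the objective, which fails under social influence. Reusing low-fidelity interpolation weights on high-fidelity evaluations is the bi-fidelity idea of Narayan et al. (2014). Our transfer branch is a noisy version of it, rebuilt on each active set. Its design is a maximum-volume construction (Awerbuch and Kleinberg, 2008; Mikhalev and Oseledets, 2018). The statistic (2) truncates the classical inverse binomial estimator of a log-probability (DeGroot, 1959).

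**Fairness from comparisons.** Ahmed and Ghasemi (2026) prove $T^{2/3}$ regret for Nash welfare in finite-armed dueling bandits, where scores are measured against each user's favourite arm. Our third term has the same cause, familiar from partial monitoring: the informative comparisons involve bad options. We establish it in a different model, for every non-degenerate kernel and with the sharp dependence on $\theta$.

## 5 Conclusion and Limitations

We have characterized the regret of social Bayesian optimization jointly in the horizon, budget, transparency and aggregation rule, up to a power of $\log T$ that is independent of the dimension. The optimal rate does not require recovering the influence graph.

We do not claim optimal dependence on $n$ or $B$, and the upper-bound constant is exponential in $B$. The lower bounds assume $s\le1/4$ and are not uniform as $\rho\to0$. Theorem 3.4 covers only Matérn kernels. CSE works on a net of size $T^{O(d)}$, and we have not tested it experimentally.

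## References

- M. Adachi, S. L. Chau, W. Xu, A. Singh, M. A. Osborne, K. Muandet. Bayesian optimization for building social-influence-free consensus. arXiv:2502.07166, 2025.
- M. H. Ahmed, M. Ghasemi. Multi-user dueling bandits: a fair approach using Nash social welfare. arXiv:2605.01961, 2026.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *J. Comput. Syst. Sci.*, 2008.
- A. D. Bull. Convergence rates of efficient global optimization algorithms. *JMLR*, 2011.
- R. Camilleri, J. Katz-Samuels, K. Jamieson. High-dimensional experimental design and kernel bandits. *ICML*, 2021.
- M. H. DeGroot. Unbiased sequential estimation for binomial populations. *Ann. Math. Statist.*, 1959.
- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. *NeurIPS*, 2019.
- K. Kandasamy, G. Dasarathy, J. B. Oliva, J. Schneider, B. Póczos. Multi-fidelity Gaussian process bandit optimisation. arXiv:1603.06288, 2016.
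- A. Kayal, S. Vakili, L. Toni, D. Shiu, A. Bernacchia. Bayesian optimization from human feedback: near-optimal regret bounds. *ICML*, 2025.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- Z. Li, J. Scarlett. Gaussian process bandit optimization with few batches. *AISTATS*, 2022.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. *COLT*, 2018.
- C. Ma, J. Scarlett. A general $\tilde\Omega(\sqrt{T\gamma_T})$ lower bound for kernel bandits. arXiv:2610.11082, 2026.
- A. Mikhalev, I. V. Oseledets. Rectangular maximum-volume submatrices and their applications. *Linear Algebra Appl.*, 2018.
- A. Narayan, C. Gittelson, D. Xiu. A stochastic collocation algorithm with multifidelity models. *SIAM J. Sci. Comput.*, 2014.
- B. Pásztor, P. Kassraie, A. Krause. Bandits with preference feedback: a Stackelberg game perspective. *NeurIPS*, 2024.
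- J. Scarlett, I. Bogunovic, V. Cevher. Lower bounds on regret for noisy Gaussian process bandit optimization. *COLT*, 2017.
- S. Vakili, N. Bouziani, S. Jalali, A. Bernacchia, D. Shiu. Optimal order simple regret for Gaussian process bandits. *NeurIPS*, 2021.
- W. Xu, W. Wang, Y. Jiang, B. Svetozarevic, C. N. Jones. Principled preferential Bayesian optimization. *ICML*, 2024.

# Appendix

## A Preliminary

### A.1 Notation

We write $\nabla_th=h(x_t)-h(x_{t-1})$, $h^{\otimes2}=h\otimes h$ and $\|h\|_V^2=\langle h,Vh\rangle$. The *gap* of an option is its one-round regret.

### A.2 Known results

**Determinants.** On positive trace-class operators, $G\mapsto\log\det(I+G)$ is monotone and subadditive. If $V-I$ and $G$ are such operators, then $\log\det(V+G)\le\log\det V+\operatorname{tr}(V^{-1}G)$.

**Change of measure** (Lattimore and Szepesvári, 2020, Chapters 14–15). Since $\sigma'\le1/4$, the divergence between Bernoulli laws with logits $z,z'$ is at most $(z-z')^2/8$. Let $\mathbb P,\mathbb P'$ be the laws of a policy's transcript on two instances with $u(x_0)=u'(x_0)$. The chain rule gives

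$$\mathrm{KL}(\mathbb P\|\mathbb P')\le\frac n8\,\mathbb E\Big[\sum_{t=1}^T\|\nabla_t(v-v')\|_\infty^2+\sum_{t\in\mathcal Q}\|\nabla_t(u-u')\|_\infty^2\Big].\tag{5}$$

Pinsker's inequality states that $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If the two gaps of every option sum to at least $\Delta$, then

$$\mathbb ER_T+\mathbb E'R'_T\ge T\Delta\,(1-\mathrm{TV}(\mathbb P,\mathbb P')).\tag{6}$$

**Convex functions.** A finite convex function on an open interval has a second-order Taylor expansion at almost every point.

**Matérn bumps** (Bull, 2011; Scarlett et al., 2017). The Matérn-$\nu$ space on $[0,1]^d$ is the Sobolev space $H^{\nu+d/2}$, with an equivalent norm. A fixed smooth bump, rescaled to height $\Delta$ and width $w\le1$, has norm $O(\Delta w^{-\nu})$. Hence, for small $\Delta$, any fixed cube contains the disjoint supports of $M\ge c\Delta^{-d/\nu}$ nonnegative functions, each with maximum $\Delta$ and norm at most $B/2$.

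## B Proof of Theorem 3.2

### B.1 Supporting results

**Lemma B.1 (Block concentration).** Fix an agent and at most $T$ blocks, whose pairs and coefficients $c_j$ are determined before the first block starts. Let $Y_j$ be the outputs and $\mu_j$ the targets. Conditionally on the past, with probability at least $1-\delta/(3nL|\mathcal Z_1|)$,

$$\Big|\sum_jc_j(Y_j-\mu_j)\Big|\le\Lambda\|c\|_2.$$

*Proof.* For one block put $p=\sigma(\mu)$. Since $|\mu|\le2B$, both $p$ and $1-p$ are at most $1-1/\kappa$. We have

$$\mu=\log\frac p{1-p}=\sum_{j\ge1}\frac{p^j-(1-p)^j}j,$$

and $\mathbb EY$ is the sum of the first $m$ terms. Thus $|\mathbb EY-\mu|\le\kappa e^{-m/\kappa}\le1/T$, and the total bias is at most $\|c\|_1/T\le\|c\|_2$. The outputs are independent and satisfy $|Y_j|\le1+\log m$. Hoeffding's inequality completes the proof. ∎

**Lemma B.2 (Smoothing design).** Points and weights satisfying (3) exist.

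*Proof.* Put $D=D(\epsilon)$ and $\varphi(x)=(\phi(x)-\phi(\bar x))/2$, so that $\|\varphi(x)\|\le1$. Starting from $V_0=I$, choose $z_j\in\mathcal Z$ to maximize $\|\varphi(\cdot)\|^2_{V_{j-1}^{-1}}$. Call the maximum $\tau_j\le1$, and set $V_j=V_{j-1}+\varphi(z_j)^{\otimes2}$. For $V=V_D$ and $x\in\mathcal Z$,

$$D\|\varphi(x)\|^2_{V^{-1}}\le\sum_j\tau_j\le2\sum_j\log(1+\tau_j)=2\log\det V.$$

Since $V\preceq I+\sum_j\phi(z_j)^{\otimes2}+D\phi(\bar x)^{\otimes2}$, subadditivity gives $\log\det V\le4\gamma_D\le4\epsilon^2D$. Hence $\|\varphi(x)\|_{V^{-1}}\le3\epsilon$.

Set $a_j(x)=\langle\varphi(z_j),V^{-1}\varphi(x)\rangle$. Then

$$\varphi(x)-\sum_ja_j(x)\varphi(z_j)=V^{-1}\varphi(x),\qquad\|a(x)\|_2^2+\|V^{-1}\varphi(x)\|^2=\|\varphi(x)\|_{V^{-1}}^2.$$

The second identity bounds both of its left-hand norms by $3\epsilon$. Taking the inner product of the first identity with $2h$ proves (3). ∎

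**Lemma B.3 (Calibration design).** Points and weights satisfying (4) exist.

*Proof.* Work in the span of $g(\mathcal Z)$, of dimension $n'\le n$. If $n'=0$, take $c=0$. Otherwise choose $z'_1,\dots,z'_J$, allowing repetitions, to maximize the determinant of $G=\sum_jg(z'_j)^{\otimes2}$. This determinant is positive.

Set $c_j(x)=\langle g(z'_j),G^{-1}g(x)\rangle$. The identity in (4) holds, and $\|c(x)\|_2^2=\tau$, where $\tau=\|g(x)\|^2_{G^{-1}}$.

Append $g(x)$ to the $J$ chosen vectors and put $G'=G+g(x)^{\otimes2}$. The $J+1$ scores $\|\cdot\|^2_{G'^{-1}}$ sum to $n'$. Deleting a vector multiplies $\det G'$ by one minus its score. By maximality, $g(x)$ has the smallest score, which equals $\tau/(1+\tau)$. Therefore $\tau/(1+\tau)\le n'/(J+1)$, and $\tau\le n'/(J+1-n')\le2n/J$. ∎

### B.2 Main proof

**Cumulative queries.** A phase that passes Step 1 has $n4^\ell\le Q'\le T$, so there are at most $L$ such phases. Each runs at most $Q'$ private blocks in Step 3 or 4, and at most $J\le Q'$ in Step 5. The number of private votes is at most $2mLQ'=Q$.

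**Confidence event.** A phase forms at most $3n|\mathcal Z_1|$ scalar sums of block outputs. The design of each sum is fixed before its blocks are run. In particular, the calibration blocks are run after $\hat g$ is known. With probability at least $1-\delta$, Lemma B.1 therefore holds for every completed sum. We work on this event.

**Accurate phases.** If $Q'<1$, the trivial bound $R_T\le2BT\le2B\sqrt{2mL}\,T/\sqrt Q$ suffices. Assume $Q'\ge1$.

If $N$ satisfies (i), replace it by $\min\{N,\lfloor Q'\rfloor\}\ge N/(4mL)$. This preserves (i) and increases $\sqrt{\gamma_N/N}$ by a factor of at most $2\sqrt{mL}$. We may now assume that $\sqrt{N\gamma_N}\le R$, and that either $N\le Q'$ or (ii) holds. Define

$$\epsilon^*=\max\big\{2\sqrt{\gamma_N/N},\ 1/\sqrt{Q'},\ \theta/\sqrt R\big\},$$

and let $\ell^*\ge0$ be the number of indices $\ell\ge1$ with $\epsilon_\ell\ge\epsilon^*$.

Fix $\ell\le\ell^*$ and put $M=\lceil\gamma_N/\epsilon^2\rceil$. Since $\gamma_N\ge1\ge\epsilon$, we have $M\le2\gamma_N/\epsilon^2\le N$. Thus $\gamma_M\le\gamma_N\le\epsilon^2M$, which gives

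$$D\le M\le N,\qquad\epsilon D\le2\gamma_N/\epsilon\le\sqrt{N\gamma_N}\le R.\tag{7}$$

The phase therefore passes Step 1. If it takes the transfer branch, then $N\ge D>Q'$, so (ii) holds. In that case $A$ is invertible, and (7) gives $r\ge s(A)^{-2}$.

**Utility differences.** Suppose phase $\ell\le\ell^*$ is completed, and write $f(x)=u(x)-u(\bar x)$. In the direct branch, (3) and Lemma B.1 give

$$\|\hat f(x)-f(x)\|_\infty\le6B\epsilon+3\Lambda\epsilon\le9\Lambda\epsilon.$$

In the transfer branch, Lemma B.1 gives

$$\Big\|\hat g(x)-A\sum_ja_j(x)f(z_j)\Big\|_\infty\le3\Lambda\epsilon/\sqrt r.$$

For the analysis only, put $\tilde f=A^{-1}\hat g$. Applying (3) to the coordinates of $u$, we obtain for all $x\in\mathcal Z_\ell$

$$\|\tilde f(x)-f(x)\|_\infty\le6B\epsilon+\frac{3\Lambda\epsilon}{s(A)\sqrt r}\le9\Lambda\epsilon.$$

By (4), $\tilde f(x)=\sum_jc_j(x)\tilde f(z'_j)$, with $\|c(x)\|_2\le\sqrt{2n}\,\epsilon$ and $\|c(x)\|_1\le\sqrt{2n}$. Consequently,

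$$\hat f(x)-f(x)=\sum_jc_j(x)\big(Y'_j-f(z'_j)\big)+\sum_jc_j(x)\big(f-\tilde f\big)(z'_j)+\big(\tilde f-f\big)(x).$$

The three terms have sup-norm at most $\sqrt{2n}\Lambda\epsilon$, $9\sqrt{2n}\Lambda\epsilon$ and $9\Lambda\epsilon$. In both branches,

$$\|\hat f(x)-f(x)\|_\infty\le24\sqrt n\,\Lambda\epsilon.\tag{8}$$

**Instantaneous regret.** Let $e=\hat u-u(\bar x)$. Step 5 ensures $\theta\|e\|_\infty\le\Lambda\epsilon$, which is trivial when $\theta=0$. Proposition 2.4(a,b) and (8) give

$$|\hat S(x)-S(x)-\bar e|\le26\Lambda2^{-\ell}\qquad(x\in\mathcal Z_\ell).$$

The offset $\bar e$ is the same for all options. Let $z^*$ maximize $S$ on $\mathcal Z_1$. By induction, $z^*$ survives every completed phase $\ell\le\ell^*$, and every survivor of that phase is within $104\Lambda2^{-\ell}$ of $S(z^*)$. Since also $2B\le104\Lambda$,

$$S(z^*)-S(x)\le208\sqrt n\,\Lambda\epsilon_\ell\qquad(x\in\mathcal Z_\ell,\ 1\le\ell\le\ell^*+1).\tag{9}$$

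**Cumulative regret.** The direct branch runs $D\le R/\epsilon$ blocks. The transfer branch runs $rD+J\le3R/\epsilon$ blocks, because $J\le Q'<D\le R/\epsilon$. The regret has four parts.

- Replacing the optimum by $z^*$ costs at most $B$ in total.
- Step 5 costs at most $4B(m+1)LR$, since each phase runs at most $2R$ such blocks.
- By (9), Steps 3–4 of the phases $\ell\le\ell^*$ cost at most $624\sqrt n\Lambda(m+1)LR$.
- Every other round plays in $\mathcal Z_{\ell^*+1}$. By (9), these rounds cost at most $208\sqrt n\Lambda\epsilon^*T$.

Finally, $m$, $L$ and $\Lambda$ are each $O(\log(nT/\delta))$. Summing the four parts proves the theorem. ∎

## C Proof of Theorem 3.3

### C.1 Supporting results

The following lemma finds a perturbation $g$ that is almost constant on near-optimal options. Comparisons among those options can barely detect it.

**Lemma C.1 (Hidden level shift).** If $\dim\mathcal H_0\ge2$, there is a constant $K\ge1$ with the following property. For every $\eta\in(0,1/2]$, there are $\psi,h,g\in\mathcal H_0$ of norm at most $K$ such that $F_\tau=\psi-\eta|h-\tau g|$ satisfies:

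- (a) $\max F_0=1$, and $(g-1)^2\le K(1-F_0)$ on $\mathcal X$;
- (b) $\max F_{\pm\epsilon}\ge1-K\epsilon^2$ for $0<\epsilon\le1/K$.

*Proof.* Notation in this proof is local. Two independent functions in $\mathcal H_0$ map $\mathcal X$ onto a compact set $P\subset\mathbb R^2$ that contains the origin and spans the plane. It suffices to construct $\psi,h,g$ as linear functionals on the plane, with coefficients bounded independently of $\eta$.

Choose linear coordinates $(a,b)$ such that $(1,\pm1)\in P$. For $|\tau|<1$, let

$$\chi(\tau)=\inf\{t>0:(1,\tau)\in t\operatorname{conv}P\},\qquad y(\tau)=(1,\tau)/\chi(\tau).$$

The function $\chi$ is finite, positive and convex, and $y(\tau)\in\operatorname{conv}P$. The point $(1,\tau)$ is interior to the domain of the gauge of $\operatorname{conv}P$. A subgradient there is a linear functional $\ell_\tau$ with $\ell_\tau\le1$ on $P$ and $\ell_\tau(y(\tau))=1$.

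**Case I: every $y(\tau)$ belongs to $P$.** Choose $\tau_0$ at which $\chi$ has a second-order expansion. Set $\psi=g=\ell_{\tau_0}$ and $h=b-\tau_0a$. Then $F_0\le g\le1$ on $P$, with equality at $y(\tau_0)$. Since $g$ is bounded on $P$, (a) follows.

The map $t\mapsto g(1,\tau_0+t)$ supports $\chi$ at $\tau_0$, so it is the tangent. Therefore

$$g(y(\tau_0+t))=1-O(t^2),\qquad h(y(\tau_0+t))=t/\chi(\tau_0)+O(t^2).$$

Taking $t=\pm\epsilon\chi(\tau_0)$ proves (b).

**Case II: some $y(\tau)$ is not in $P$.** This point is a convex combination of points of $P$ on the line $\ell_\tau=1$. Take the nearest such point on each side of it, and change linear coordinates so that these two points are $(1,\pm1)$. On $P$ we now have $a\le1$, and $a=1$ implies $|b|\ge1$.

Put $\kappa=1/(4\max_P|b|)\le1/4$ and $q(b)=|b|-\kappa b^2$. On the relevant range, $q$ is strictly increasing in $|b|$. Let $t=c_0\eta$ for a small constant $c_0$. All asymptotic notation below refers to $t\to0$.

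Let $z_\pm=(a_\pm,b_\pm)$ maximize $a-tq(b)$ on $P_\pm=P\cap\{\pm b\ge0\}$. Comparison with $(1,\pm1)$ gives

$$0\le1-a_\pm\le t\big(q(1)-q(b_\pm)\big).$$

Thus $|b_\pm|\le1$ and $a_\pm\to1$. Compactness forces $b_\pm\to\pm1$, and the same display then gives $1-a_\pm=o(t)$.

Define the linear functionals $\tilde G_\pm=a\mp tb+2\kappa tb_\pm b$. Completing the square in the maximality of $z_\pm$ yields

$$\tilde G_\pm\le\tilde G_\pm(z_\pm)-\kappa t(b-b_\pm)^2\quad\text{on }P_\pm.$$

With $\kappa'=1-2\kappa\ge1/2$, we have $\tilde G_\pm(z_\pm)=1-\kappa't+o(t)$, which lies in $(0,1]$ when $c_0$ is small. Hence $G_\pm=\tilde G_\pm/\tilde G_\pm(z_\pm)$ satisfies

$$G_\pm=(1+\kappa't)a\mp\kappa'tb+o(t),\qquad1-G_\pm\ge\kappa t(b-b_\pm)^2\ \text{ on }P_\pm,\tag{10}$$

where the error term refers to the coefficients.

Set $\psi=(G_++G_-)/2$ and $h=(G_--G_+)/(2\eta)=c_0(\kappa'b+o(1))$. Then $F_0=\min\{G_+,G_-\}\le1$ on $P$. For small $c_0$ we have $\pm h(z_\pm)\ge c_0/4$, so $F_0(z_\pm)=G_\pm(z_\pm)=1$.

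Let $g$ be the linear functional with $g(z_+)=g(z_-)=1$. Then $g=a+o(t)$, so $g=\lambda_\pm G_\pm+\mu_\pm b$ with $\lambda_\pm=O(1)$ and $\mu_\pm=O(t)$. On $P_\pm$, (10) gives

$$(g-1)^2=\big(\lambda_\pm(G_\pm-1)+\mu_\pm(b-b_\pm)\big)^2\le C(1-G_\pm)\le C(1-F_0).$$

This proves (a). For $\epsilon\le c_0/4$ we have $F_{\pm\epsilon}(z_\pm)=1+\eta\epsilon$, which proves (b). ∎

### C.2 Main proof

**Upper bound.** Take $R=\Psi\ge1$. Since $N\le T$, we have $\sqrt{N\gamma_N}\le(N/T)\Psi\le R$. Either $N=Q$, giving (i), or $N\le s^2T$, giving (ii). Also $\theta T/\sqrt R\le(\theta T)^{2/3}$. Apply Theorem 3.2 with $\delta=1/T$. The failure event contributes at most $2B$ to the expectation.

For the lower bound, fix a policy $\pi$ and put $R_0=\mathfrak R_\pi(1/4)\le\mathfrak R_\pi(s)$. Every instance below has $u(x_0)=0$.

**Step 1: The cost of calibration.** Choose $h\in\mathcal H_0$ with $\|h\|\le1$ and $h^*=\max h>0$. For $0<\epsilon\le1/8$, consider

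$$u^\pm=\tfrac B2\,h\,\big((w_1\pm\epsilon)\mathbf 1-e_1\big),\qquad A^\pm=A\big(\tfrac12,\tfrac12\pm2\epsilon\big).$$

Both instances belong to $\mathcal I_{1/4}$ by (1). Their public utilities coincide:

$$A^\pm u^\pm=\tfrac B2\,h\,\big((w_1-\tfrac14)\mathbf 1-\tfrac12e_1\big).$$

By Proposition 2.4, $S^\pm=\frac B2(\pm\epsilon h-2\eta\max\{-h,0\})$. An option with $h\le h^*/2$ has gap at least $B\epsilon h^*/4$ in the first instance. Any other option has at least this gap in the second, by comparison with $x_0$.

By (5), the divergence between the instances is at most $nB^2\epsilon^2Q/2$. Take $\epsilon=c_1/\sqrt Q$, with $c_1$ small enough that this is at most $1/8$. Then (6) yields

$$R_0\ge cT/\sqrt Q\ge c\sqrt T.\tag{11}$$

**Step 2: The cost of learning the utilities.** Put $p=(1+w_1)/2$, $\omega=(1-w_1)/2$ and $A=A(2s,p)$. The lower bound on $\rho$ keeps $\omega$ away from zero. By (1) and Proposition 2.4,

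$$s(A)\ge s,\qquad Ay_p=2s\,y_p,\qquad W(by_p)\le\omega|b|,\ \text{with equality for }b\ge0.\tag{12}$$

Let $\mathbb E_0$ refer to the instance $(0,A)$. Define measures of mass at most one by

$$\mu_1=\frac1T\mathbb E_0\sum_{t=1}^T\delta_{x_t},\qquad\mu_2=\frac1{2Q}\mathbb E_0\sum_{t\in\mathcal Q}(\delta_{x_t}+\delta_{x_{t-1}}),\qquad\mu=\frac{\mu_1+\mu_2}2.$$

Let $\phi_0(x)$ be the projection of $\phi(x)$ onto $\mathcal H_0$. On $\mathcal H_0$, define

$$V=I+N\int\phi_0(x)^{\otimes2}\,d\mu(x),\qquad\zeta=\max_x\|\phi_0(x)\|_{V^{-1}},$$

and let $z$ attain the maximum.

We first compare $\zeta$ with $\gamma_N$. The eigenvalues $\lambda_j$ of $V-I$ lie in $[0,N]$, and $\log(1+\lambda)\le\frac\lambda{1+\lambda}(1+\log(1+N))$ on this interval. Moreover,

$$\sum_j\frac{\lambda_j}{1+\lambda_j}=N\int\|\phi_0\|^2_{V^{-1}}\,d\mu\le N\zeta^2.$$

Write $H_N=2+\log(1+N)$. For any $G=\sum_{j\le N}\phi_0(z_j)^{\otimes2}$, it follows that

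$$\log\det(I+G)\le\log\det V+\operatorname{tr}(V^{-1}G)\le N\zeta^2H_N.$$

The Gram matrices of $\phi$ and $\phi_0$ differ by a positive semidefinite matrix of rank at most one and trace at most $N$. Subadditivity therefore gives

$$2\gamma_N\le(1+N\zeta^2)H_N.\tag{13}$$

We claim that

$$\mathfrak R_\pi(s)\ge cT\sqrt{\gamma_N/(NH_N)}.\tag{14}$$

If $N\zeta^2<128$, then $\gamma_N\le65H_N$, and (14) follows from (11) because $N\ge Q$.

Otherwise, put $B_0=\min\{B,1/(8\sqrt n)\}$ and $f=B_0V^{-1}\phi_0(z)/\zeta$. Direct calculation and Cauchy–Schwarz give

$$\|f\|^2+N\int f^2d\mu=B_0^2,\qquad\max|f|=f(z)=B_0\zeta.$$

Let $\mathbb E_1$ refer to $(fy_p,A)\in\mathcal I_s$. Using (5), (12), $f(x_0)=0$, $s^2T\le2N$ and $Q\le N$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac n8\Big(16s^2T\int f^2d\mu_1+4Q\int f^2d\mu_2\Big)\le8nN\int f^2d\mu\le\frac18.$$

The variable $Z=\sum_t|f(x_t)|/(TB_0\zeta)$ lies in $[0,1]$. Cauchy–Schwarz gives $\mathbb E_0Z\le\sqrt{2/(N\zeta^2)}\le1/8$. By Pinsker's inequality, $\mathbb E_1Z\le3/8$. Hence (12) gives

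$$\mathbb E_1R_T\ge\omega TB_0\zeta\,(1-\mathbb E_1Z)\ge\omega TB_0\zeta/2.$$

In this case (13) implies $\zeta^2\ge\gamma_N/(NH_N)$, which proves (14).

**Step 3: The cost of learning levels.** Suppose $\theta>0$. Take $\psi,h,g,K$ from Lemma C.1, and put $B_1=B/(3K)$. For $\tau\in\{0,\epsilon,-\epsilon\}$ with $\epsilon\le1/K$, consider

$$u^\tau=B_1\big(\psi\mathbf 1+(h-\tau g)\xi\big),\qquad A=A(\tfrac12,\tfrac12).$$

These instances lie in $\mathcal I_{1/4}$ and have social utilities $B_1F_\tau$. Let $\mathbb P_\tau$ be their laws. By Lemma C.1(a),

$$\mathbb E_0\sum_{t=1}^T(\nabla_tg)^2\le4\,\mathbb E_0\sum_{t=0}^T(g(x_t)-1)^2\le4(1+KR_0/B_1).$$

By (11), $R_0$ is bounded below by a constant. Thus (5) gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_{\pm\epsilon})\le C\epsilon^2R_0$. Take $\epsilon=c_2/\sqrt{R_0}$, with $c_2$ small enough that $\epsilon\le1/K$ and both divergences are at most $1/8$. Then $\mathrm{TV}(\mathbb P_\epsilon,\mathbb P_{-\epsilon})\le1/2$.

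For every $x$, one of the two signs satisfies $F_{\pm\epsilon}(x)=F_0(x)-\eta\epsilon|g(x)|$. We also have

$$1-F_0(x)+\eta\epsilon|g(x)|\ge\eta\epsilon/2.$$

This is immediate if $|g(x)|\ge1/2$. Otherwise Lemma C.1(a) gives $1-F_0(x)\ge1/(4K)\ge\eta\epsilon/2$.

By Lemma C.1(b), the gaps of $x$ in the two perturbed instances sum to at least $B_1(\eta\epsilon/2-K\epsilon^2)$. Inequality (6) now gives

$$R_0\ge c\,\eta T/\sqrt{R_0}-CT/R_0.$$

By (11), $T/R_0\le CR_0$. Since $\eta\ge\theta/n$, we conclude that

$$R_0\ge c(\theta T)^{2/3}.\tag{15}$$

Combining (11), (14) and (15), and using $H_N=O(\log T)$, proves the theorem. ∎

## D Proof of Theorem 3.4

**Lower bound.** Since $\mathfrak R_\pi(s)\ge R_0$, it suffices to bound $\mathfrak R_\pi(s)$ by the second term of $\Phi(s)$. Take $A,y_p,\omega$ as in (12), and put

$$\Delta=c_3\min\{Q^{-\alpha},(s^2R_0)^{-\beta}\}\le c_3$$

for a small constant $c_3$.

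Fix disjoint closed cubes $U_1,U_2\subset[0,1]^d\setminus\{x_0\}$. Let $\psi$ be a smooth nonnegative function supported in $U_1$, with maximum one. Let $f_1,\dots,f_M$ be the bumps of Appendix A.2, with height $\Delta$ and disjoint supports $E_j\subset U_2$. Define

$$u^0=\tfrac12\omega\Delta\,\psi\,\mathbf 1,\qquad u^j=u^0+f_j\,y_p.$$

For small $c_3$, all the instances $(u^j,A)$ belong to $\mathcal I_s$. Let $T_j$ count the rounds with $x_t\in E_j$.

Every influence matrix fixes $\mathbf 1$, so the transcript under $u^0$ has the same law for every graph. Its expected regret is therefore at most $R_0$. Each play in $U_2$ costs $\omega\Delta/2$ under $u^0$, and so

$$\mathbb E_0\sum_jT_j\le2R_0/(\omega\Delta).$$

We have $(\nabla_tf_j)^2\le\Delta^2(\mathbb I\{x_t\in E_j\}+\mathbb I\{x_{t-1}\in E_j\})$. By (5) and (12),

$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{C\Delta^2}M\Big(\frac{s^2R_0}\Delta+Q\Big)\le C\big(s^2R_0\Delta^{1/\beta}+Q\Delta^{1/\alpha}\big).$$

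For small $c_3$, this is at most $1/8$ and $M\ge4$. Pinsker's and Jensen's inequalities give

$$\frac1M\sum_j\frac{\mathbb E_jT_j}T\le\frac1M+\frac14\le\frac12.$$

Under $u^j$, the optimal social utility is $\omega\Delta$, and every option outside $E_j$ has gap at least $\omega\Delta/2$. Some $j$ therefore has $\mathbb E_jR_T\ge\omega\Delta T/4$. This proves (a).

**Upper bound.** At $s=1/4$, the bound just proved gives $R_0\ge cT\min\{T^{-\alpha},R_0^{-\beta}\}$. Since $1/(1+\beta)=1-\alpha$, we obtain $R_0\ge cT^{1-\alpha}$.

Choose $C_1\ge1$ such that $\sqrt{N\gamma_N}\le C_1N^{1-\alpha}$ for all $N$. Take $R=C_2R_0$, with $C_2\ge C_1$ large enough that $R\ge C_1T^{1-\alpha}$. By (11) and (15),

$$R+T/\sqrt Q+\theta T/\sqrt R\le CR_0.$$

The integer $N=Q$ satisfies (i) and gives $\sqrt{\gamma_N/N}\le C_1Q^{-\alpha}$. If $s^2R_0\ge1$, then $N=\lfloor(s^2R_0)^{1/(1-\alpha)}\rfloor$ satisfies (ii) on $\mathcal I_s$ and gives $\sqrt{\gamma_N/N}\le C(s^2R_0)^{-\beta}$. If $s^2R_0<1$, the minimum in $\Phi(s)$ is $Q^{-\alpha}$, so the first choice suffices. Theorem 3.2 with $\delta=1/T$ proves (b). ∎
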